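# Autonomous Learning of Composition-Closed Action Models Without a Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that deterministic action models can be learned with no planner and no experiment design when their hypothesis space is closed under composition and has small height. In a reversible domain with action set $A$, uniformly random actions reach any reachable goal from an action-invariant language of height $d$ in at most $|A|d(d-1)/2$ expected steps. This bound is exactly optimal and does not depend on the number of states. For hypothesis spaces that are finite transitive groups, it leads to a characterization of autonomous learning: some agent learns an adequate model for single-state goals in polynomially many steps if and only if random actions identify the complete model in polynomially many steps. A version for noisy rewards holds in reversible domains under bounds on eluder dimension and covering number. Without reversibility, a greedy rule learns any strongly connected domain from a composition-closed space of height $d$ in $O(|A|d^2)$ steps, which is also optimal.

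## 1 Introduction

An agent that learns its own action models has to reach the states where those models are still uncertain. Mehta, Tadepalli, and Fern [11] formalized this task as *planned exploration* (PLEX) and gave sufficient conditions for success. The hypothesis space should have small *height*, so that the model is revised only a few times. The uncertain states should also be expressible by a few goals, which are passed to a complete planner. The first condition concerns learning. The second delegates a possibly intractable problem to an oracle. This leaves two basic questions: when does exploration need planning at all, and which conditions are necessary?

For explicitly enumerated state spaces, no planner is needed. Optimistic Q-learning explores a strongly connected deterministic domain with $N$ states in $O(|A|N^2)$ steps [6]. If every action is a bijection, a random walk takes time polynomial in $N$ [1, 2]. Rivest and Schapire [14] learned such environments without a teacher, in time polynomial in the number of states or of inequivalent tests. Liu and Brunskill [9] bounded random exploration in terms of the smallest stationary probability. All these bounds can be exponential in a factored domain. Bounds in terms of the hypothesis space are available for agents that optimize over the surviving hypotheses in order to direct their exploration [11, 15, 17].

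We show that height can replace the number of states whenever the hypothesis space is closed under composition, that is, whenever it can describe action sequences as well as single actions. No linear structure is assumed. The central result is that the slowest reversible domain of height $d$ for a random walk is the path on $d$ states (Theorem 1). Random actions therefore identify the model (Theorem 2). For finite transitive groups, small height is also necessary, even for an agent with unlimited computation that seeks only an adequate model (Theorem 3). We then treat noisy rewards (Theorem 4) and irreversible domains (Theorem 5).

Closure under composition is a real restriction. In particular, the bounded action productions of [11] do not have it in general. We show by example that random exploration can take exponential time if either closure or reversibility is dropped.

## 2 Height of a Hypothesis Space

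We begin with the combinatorial parameter that governs our bounds. Let $S$ be a set of states, possibly infinite. A *language* $\mathcal G$ is a family of subsets of $S$. We write $\mathcal G^\cup$ for the family of all unions of its members, including the empty union.

**Definition 2.1.** *A sequence $(s_1,X_1),\dots,(s_k,X_k)$ with $X_j\in\mathcal G$ is* triangular *if $s_j\in X_j$ for all $j$ and $s_i\notin X_j$ for all $i<j$. The* height *of $\mathcal G$ is the maximum length of a triangular sequence.*

The next lemma identifies this with the height of the generalization graph in [11].

**Lemma 2.1.** *The height of $\mathcal G$ is the maximum number of strict inclusions in a chain in $\mathcal G^\cup$.*

*Proof.* Given a triangular sequence, let $Y_j=\bigcup_{l\ge j}X_l$ and $Y_{k+1}=\varnothing$. Then $s_j\in Y_j\setminus Y_{j+1}$. Conversely, given $Y_1\supsetneq\dots\supsetneq Y_{k+1}$, choose $s_j\in Y_j\setminus Y_{j+1}$ and $X_j\in\mathcal G$ with $s_j\in X_j\subseteq Y_j$. This sequence is triangular. $\square$

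**Definition 2.2.** *A* hypothesis space *$\mathcal F$ is a set of maps from $S$ to $S$. Its* disagreement language *$\Delta$ consists of the sets $\{s:f(s)\ne g(s)\}$ for $f,g\in\mathcal F$. The height of $\mathcal F$ is the height of $\Delta$. A set is* closed *if its complement is in $\Delta^\cup$.*

The height of $\mathcal F$ is the exact-observation form of the eluder dimension [15]. Intersections of closed sets are closed, so every $Z\subseteq S$ lies in a smallest closed set $\mathrm{cl}(Z)$. A state is in $\mathrm{cl}(Z)$ precisely when any two hypotheses that agree on $Z$ also agree at that state. If $\mathcal F$ has height $d$, a chain of closed sets has at most $d$ strict inclusions.

**Lemma 2.2.** *Let $\mathcal F$ be closed under composition and let $h\in\mathcal F$. Then $h^{-1}(X)\in\Delta$ for every $X\in\Delta$. If $W$ is closed and $h(Z)\subseteq W$, then $h(\mathrm{cl}(Z))\subseteq W$.*

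*Proof.* The preimage of the disagreement set of $f$ and $g$ is the disagreement set of $f\circ h$ and $g\circ h$. Hence $h^{-1}(W)$ is closed. It contains $Z$, so it contains $\mathrm{cl}(Z)$. $\square$

## 3 Exploration Components

A *domain* consists of $S$ and a finite set $A$ of actions, each of which is a map $a:S\to S$. For an action sequence $w$, we write $w(s)$ for the result of executing $w$ from $s$. The agent starts in a state $s_0$ and observes each state that it enters. It has no resets unless we say otherwise. We charge for every executed action, whereas PLEX counts planning attempts.

**Definition 3.1.** *A domain is* reversible *if every action is a bijection. A language $\mathcal G$ is* invariant *if $a(X)$ and $a^{-1}(X)$ belong to $\mathcal G$ for all $X\in\mathcal G$ and $a\in A$.*

The inverses need not be available as actions. In a finite reversible domain, $a^{-1}$ is a power of $a$, so invariance amounts to closure under goal regression.

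**Definition 3.2.** *Suppose that every action belongs to $\mathcal F$, and let $Z_a$ be the set of states where $a$ has been executed. The action $a$ is* determined *at the states in $\mathrm{cl}(Z_a)$. All other states are* informative *for $a$.*

Every hypothesis consistent with the observations of $a$ is correct wherever $a$ is determined. Following [11], a set of transitions is an *adequate* model for a goal language if all its transitions are correct and they suffice to solve every solvable planning problem for that language.

## 4 Random Exploration Framework

In this framework, the agent executes independent, uniformly random actions. It uses neither its observations nor the hypothesis space to choose them.

For a finite reversible domain, Kac's formula [4] bounds expected return times by the number of states. Our first lemma bounds them by the height. For $X\in\mathcal G^\cup$, let $r(X)$ be the maximum number of strict inclusions in an increasing chain in $\mathcal G^\cup$ that starts at $X$. If $X\subsetneq Y$, then $r(Y)\le r(X)-1$. In particular, $r(X)\le d-1$ for nonempty $X$ when the height is $d$.

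**Lemma 4.1.** *Let $\mathcal G$ be an invariant language of finite height in a reversible domain, and let $x\in X\in\mathcal G^\cup$. The first time $R\ge1$ at which the random walk from $x$ is in $X$ satisfies $\mathbb E R\le r(X)+1$.*

*Proof.* Each action induces a bijection of $\mathcal G^\cup$ that preserves inclusion in both directions. Therefore $r(a^{-1}(Y))=r(a(Y))=r(Y)$ for all $Y\in\mathcal G^\cup$.

Let $Y(w)$ be the set of states from which the execution of $w$ visits $X$, counting the initial state. For the empty sequence, this is $X$. For a sequence $aw$ whose first action is $a$,
$$Y(aw)=X\cup a^{-1}(Y(w)).$$
Thus $Y(w)\in\mathcal G^\cup$ and $r(Y(aw))\le r(Y(w))$.

Suppose that executing $aw$ from $x$ never returns to $X$. Then $x\in X\setminus a^{-1}(Y(w))$, so $Y(aw)$ strictly contains $a^{-1}(Y(w))$. In that case, $r(Y(aw))\le r(Y(w))-1$.

Let $\rho_t$ be the expectation of $r(Y(w))$ for a uniformly random $w$ of length $t$. We have shown that $\Pr[R>t]\le\rho_{t-1}-\rho_t$ for $t\ge1$. Consequently,
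$$\mathbb ER=1+\sum_{t\ge1}\Pr[R>t]\le1+\rho_0=1+r(X).\qquad\square$$

We pass from return times to hitting times one layer at a time, as in the classical argument for graphs [1].

**Theorem 1.** *Let $\mathcal G$ be an invariant language of height $d$ in a reversible domain, and let $X\in\mathcal G^\cup$ be reachable from $s$. The random walk from $s$ reaches $X$ in at most*
$$|A|\,\frac{d(d-1)}2$$
*expected steps, and $X$ remains reachable after any sequence of actions. The bound is attained for every $d\ge1$ and $|A|\ge2$.*

*Proof.* Let $X_0=X$ and $X_{j+1}=X_j\cup\bigcup_a a(X_j)$. These sets belong to $\mathcal G^\cup$. Let $\ell$ be the first index with $X_{\ell+1}=X_\ell$. For $j\le\ell$ we have $r(X_j)\le d-1-j$, so $\ell\le d-1$.

Since $a(X_\ell)\subseteq X_\ell$ and both sets have the same value of $r$, they are equal. No action therefore enters or leaves $X_\ell$. Because $X$ is reachable from $s$, the set $X_\ell$ contains $s$ and every state reachable from $s$.

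Consider $y\in X_{j+1}\setminus X_j$, and let $H$ be the expected time to reach $X_j$ from $y$. Write $y=a(x)$ with $x\in X_j$. The walk from $x$ moves to $y$ with probability at least $1/|A|$, so its expected return time to $X_j$ is at least $1+H/|A|$. Lemma 4.1 gives $H\le|A|(d-1-j)$. By the strong Markov property, the expected time to reach $X$ from any state of $X_\ell$ is at most
$$\sum_{j=0}^{\ell-1}|A|(d-1-j)\le|A|\,\frac{d(d-1)}2 .$$
In particular, $X$ is reachable from every state of $X_\ell$.

For equality, let $S=\{1,\dots,d\}$ and let $\mathcal G$ contain all subsets. One action exchanges $i$ and $i+1$ for all odd $i<d$, another does so for all even $i<d$, and the rest do nothing. The walk moves to each neighbor with probability $1/|A|$. The expected time $h_i$ to move from $i$ to $i+1$ satisfies $h_1=|A|$ and $h_i=|A|+h_{i-1}$. The expected time from $1$ to $d$ is therefore $|A|d(d-1)/2$. $\square$

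Both assumptions are needed. Without reversibility, consider the familiar *combination lock* on $d$ states. One action advances cyclically, and all others lead to state $1$. The language of all subsets has height $d$, but reaching state $d$ from state $1$ takes at least $|A|^{d-1}$ expected steps when $d\ge2$.

Without invariance, consider $n$ bits and a counter $c$ modulo $n+1$, all initially zero. Action $i$ flips bit $i$, incrementing $c$ if the bit becomes one and decrementing it otherwise. Each action is a bijection involving two variables, and the language whose only goal is $c=n$ has height one. However, the walk must find the opposite corner of the hypercube. The expected return time to that corner is $2^n$, so even from one of its neighbors the walk needs $2^n-1$ expected steps.

We now apply Theorem 1 to the informative states.

**Theorem 2.** *Let $\mathcal F$ be closed under composition and have height $d$. Suppose that the domain is reversible and that $\mathcal F$ contains its actions and their inverses (the inverses are automatic for finite $S$). With probability at least $1-\delta$, after*
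$$|A|\,d(d+1)\,\big\lceil3\big(d+\log_2(|A|/\delta)\big)\big\rceil$$
*random steps, every action is determined at every state reachable from $s_0$.*

*Proof.* By Lemma 2.2, $\Delta$ is invariant. Fix an action $a$ and let $I\in\Delta^\cup$ be its current set of informative states. This set changes only when $a$ is executed in it. It then shrinks strictly, which can happen at most $d$ times. Call $a$ *finished* when $I$ contains no state reachable from $s_0$.

Suppose that $a$ is unfinished. By Theorem 1, $I$ is reachable from the current state and is reached within $|A|d(d-1)/2$ expected steps. Keeping $I$ fixed, divide the subsequent walk into excursions between visits to $I$. Given the past, each excursion starts with $a$ with probability $1/|A|$ and has expected length at most $d$ by Lemma 4.1. Whether an excursion is needed depends only on the earlier ones, so $a$ is executed in $I$ within a further $|A|d$ expected steps. The total is at most $|A|d(d+1)/2$.

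Divide time into $K$ blocks of $|A|d(d+1)$ steps. Call a block successful if $a$ is already finished or $I$ shrinks during it. By Markov's inequality, each block is successful with conditional probability at least $1/2$. If $a$ is unfinished at the end, the number $N$ of successes is at most $d$. This has probability at most
$$2^d\,\mathbb E\,2^{-N}\le2^d(3/4)^K,$$
which is at most $\delta/|A|$ for $K\ge3(d+\log_2(|A|/\delta))$. A union bound over the actions completes the proof. $\square$

Random exploration also applies when the state is hidden. An *environment* is a reversible domain with an initial state and an output function. Two environments with the same actions run side by side in their product domain. The *height of the pair* is the height of the smallest invariant language containing the set of state pairs with different outputs.

**Corollary 4.1.** *Let $\mathcal E$ be a finite class of environments that contains the true one and whose pairs have height at most $d$. After $|A|d^2\lceil\log_2(|\mathcal E|/\delta)\rceil$ random steps, with probability at least $1-\delta$, every candidate consistent with the observed outputs agrees with the true environment on all action sequences.*

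*Proof.* If a candidate disagrees on some sequence, the set of state pairs with different outputs is reachable. By Theorem 1, each block of $|A|d^2$ steps reaches it with conditional probability at least $1/2$. Take a union bound over $\mathcal E$. $\square$

This is a sample bound. Earlier results on single experiments concern permutation automata [14] and the existence of identifying inputs for reversible switched linear systems [12].

### 4.1 A Collapse of Learning Frameworks

On a finite state space, a nonempty set of bijections closed under composition is a group $\Gamma$. By restricting it to the orbit of $s_0$, we may assume that it is transitive. Let $b=\log_2|S|\ge1$ be the number of bits in a state.

If $K_Z$ is the subgroup that fixes every state of $Z$, then $\mathrm{cl}(Z)$ is the set of states fixed by $K_Z$. The hypotheses with prescribed values on $Z$ form a coset of $K_Z$. Thus, if $f$ is uniform on this coset and $s\notin\mathrm{cl}(Z)$, then $f(s)$ is uniform on at least two states. In particular,
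$$\Pr[f(s)=s']\le1/2\quad\text{for every }s'.\tag{1}$$

The next lemma uses the standard relation between bases and orders of permutation groups [16].

**Lemma 4.2.** *Let $\Gamma$ be transitive with height $d$. If $|\mathrm{cl}(Z)|\ge|S|/k$ for some $k\ge2$, then $d\le\log_2|\Gamma|\le2kb^2|Z|$.*

*Proof.* Along a triangular sequence, the subgroups $K_{\{s_1,\dots,s_j\}}$ decrease strictly. Each decrease at least halves the order, so $d\le\log_2|\Gamma|$.

Choose $q=\lceil k\ln|S|\rceil\le2kb$ independent uniform elements $g_i\in\Gamma$. By transitivity, the expected number of states outside $\bigcup_i g_i(\mathrm{cl}(Z))$ is at most $|S|(1-1/k)^q<1$. Some choice therefore covers $S$. By Lemma 2.2, the closure of $Z'=\bigcup_i g_i(Z)$ is then $S$. A hypothesis is specified by its values on $Z'$, so $|\Gamma|\le|S|^{q|Z|}$. $\square$

In the following theorem, "polynomial" means polynomial in $b$ and, where relevant, $|A|$. Only examples and executed actions are counted. Agents may use unlimited computation, and hence any planner.

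**Theorem 3.** *For a family of finite transitive groups $\Gamma$, the following are equivalent.*

- *(a) The height of $\Gamma$ is polynomial.*
- *(b) An unknown $f\in\Gamma$ is KWIK-learnable [7]: its values can be predicted without error and with polynomially many abstentions.*
- *(c) Its values can be predicted online with polynomially many mistakes.*
- *(d) From polynomially many examples $(s,f(s))$ with uniform $s$, it can be learned to error $1/8$ with probability $7/8$.*
- *(e) In every strongly connected domain with actions in $\Gamma$, one fixed agent takes polynomially many steps and, with probability at least $2/3$, outputs a model adequate for single-state goals.*
- *(f) In every such domain, polynomially many random steps determine all transitions with probability at least $2/3$.*

*Proof.* (a) ⇒ (b): Abstain exactly outside the closure of the states already seen. This happens at most $d$ times.

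(b) ⇒ (c) ⇒ (d): Replace abstentions by guesses, and apply the standard conversion from mistake bounds to PAC learning [8].

(d) ⇒ (a): Let the learner use $m$ examples, and draw $f$ uniformly from $\Gamma$. Its expected error is at most $1/4$. Given a sample with state set $Z$, its expected error is at least $\frac12(1-|\mathrm{cl}(Z)|/|S|)$ by (1). Hence some $Z$ with $|Z|\le m$ has $|\mathrm{cl}(Z)|\ge|S|/2$. Lemma 4.2 gives $d\le4b^2m$.

(a) ⇒ (f) ⇒ (e): Apply Theorem 2 and output the determined transitions.

(e) ⇒ (a): Draw $k=\lceil3b\rceil+8$ actions independently and uniformly from $\Gamma$. We first show that the domain is usually strongly connected. Suppose that the actions drawn so far have $m$ orbits. At least $m-1$ of these contain at most half the states. The next action sends any given state to a uniform state, so it merges each such orbit with another with probability at least $1/2$. The number of orbits drops by at least half the number involved in merges. The expectation of $m-1$ is therefore multiplied by at most $3/4$. After $k$ actions, the probability of having more than one orbit is at most $2^b(3/4)^k\le1/8$.

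Let $T$ be the agent's step bound, and stop it after $T$ steps in every domain. With probability at least $\frac78\cdot\frac23>\frac12$, the domain is strongly connected and the output is adequate. Fix the agent's coins and a transcript conditional on which this event still has probability above $1/2$. The output is now fixed, and each action $a$ is uniform among the hypotheses consistent with its executions on $Z_a$, where $|Z_a|\le T$.

Every transition $(s,a,s')$ in the output is correct with probability above $1/2$. By (1), it has $s\in\mathrm{cl}(Z_a)$. Adequacy requires a transition out of every state, so the $k$ sets $\mathrm{cl}(Z_a)$ cover $S$. One of them has at least $|S|/k$ states, and Lemma 4.2 gives $d\le2kb^2T$. $\square$

For these spaces, neither directed exploration nor settling for an adequate model can turn a superpolynomial worst-case number of steps into a polynomial one.

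### 4.2 Noisy Feedback

The efficiency of random exploration does not depend on exact observations of the quantity being learned. Let $\mathcal R$ be a class of reward functions $S\to[0,1]$ such that $f\circ a\in\mathcal R$ for all $f\in\mathcal R$ and $a\in A$. Fix $\varepsilon\in(0,1]$ and an integer $L\ge1$.

Let $d\ge1$ bound the length of any sequence of triples $(s_j,f_j,f'_j)$, with $f_j,f'_j\in\mathcal R$, that satisfies
$$|f_j(s_j)-f'_j(s_j)|>\varepsilon\quad\text{and}\quad\sum_{i<j}\big(f_j(s_i)-f'_j(s_i)\big)^2\le\varepsilon^2 .$$
The $\varepsilon$-eluder dimension [15] is such a bound. Put $\gamma=\varepsilon^2/(48dL|A|)$. Suppose that some $N$ functions $S\to[0,1]$ approximate every member of $\mathcal R$ uniformly to within $\gamma$.

A *trial* starts at $s_0$ and executes $t$ random actions, where $t$ is uniform in $\{0,\dots,T-1\}$. It returns the final state $s$ and a reward in $[0,1]$ with conditional mean $f^*(s)$, for an unknown $f^*\in\mathcal R$.

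**Theorem 4.** *In a reversible domain, let $T\ge72(dL|A|)^2\varepsilon^{-4}\ln(2N^2)$, and run $m\ge300d^2\varepsilon^{-4}\ln(2N/\delta)$ independent trials. With probability at least $1-\delta$, every least-squares fit $\hat f\in\mathcal R$ is within $\varepsilon$ of $f^*$ at every state reachable from $s_0$ in at most $L$ steps.*

The proof combines the bucketing argument of [15] with a uniform martingale bound of the kind studied in [13]. The latter plays the role that entropy plays in the asymptotic invariance of random walks on groups [5].

*Proof.* For $f,f'\in\mathcal R$, write $e=(f-f')^2$. Define
$$Pe(s)=\frac1{|A|}\sum_a e(a(s)),\qquad\bar e(s)=\frac1T\sum_{t=0}^{T-1}P^te(s).$$
Let $a_1,\dots,a_T$ be random actions and let $w_j=a_1\cdots a_j$. We show that large errors recur, and that their frequency changes slowly with the starting state.

(Recurrence) Suppose that $e(x)>\varepsilon^2$. For $0\le j<T$, put $y_j=w_j^{-1}(x)$ and $e_j=e\circ w_j$. Each $e_j$ is a squared difference of members of $\mathcal R$, and $e_j(y_j)>\varepsilon^2$. For $i\le j$, we have $\mathbb E\,e_j(y_i)=P^{j-i}e(x)$.

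Process the indices in order. Put $j$ into the first bucket $c_j\in\{1,2,\dots\}$ whose current members $i$ satisfy $\sum_i e_j(y_i)\le\varepsilon^2$. A bucket receives at most $d$ indices, so $\sum_jc_j\ge T^2/(2d)$. The rejected buckets and the term $i=j$ give $\sum_{i\le j}e_j(y_i)\ge c_j\varepsilon^2$. The expectation of the left side is at most $T\bar e(x)$. Summing over $j$ yields
$$\bar e(x)\ge\frac{\varepsilon^2}{2d}.\tag{2}$$

(Slow change) Fix $s$ and $a$. For $1\le i\le T$, put $z_i=w_{i-1}^{-1}(s)$ and $\xi_i=\mathbf 1[a_i=a]-1/|A|$, and let $g=e\circ w_T$. Then $g(z_i)$ is the value of $e$ after executing $a_i\cdots a_T$ from $s$. Therefore
$$\mathbb E\sum_{i=1}^T\xi_i\,g(z_i)=\frac1{|A|}\sum_{i=1}^T\Big(P^{T-i}e(a(s))-P^{T-i+1}e(s)\Big)=\frac T{|A|}\Big(\bar e(a(s))-P\bar e(s)\Big).$$

The function $g$ is uniformly within $4\gamma$ of one of $N^2$ fixed functions $\tilde g:S\to[0,1]$. Since $z_i$ depends only on $a_1,\dots,a_{i-1}$, each sum $\sum_i\xi_i\tilde g(z_i)$ is a martingale whose increments lie in intervals of length at most one. By Hoeffding's lemma, its moment generating function is at most $\exp(\lambda^2T/8)$. The expected maximum absolute value of these $N^2$ sums is thus at most $\sqrt{T\ln(2N^2)/2}$. Also, $|P\bar e(s)-\bar e(s)|\le1/T$ by telescoping. Hence
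$$|\bar e(a(s))-\bar e(s)|\le|A|\sqrt{\frac{\ln(2N^2)}{2T}}+4|A|\gamma+\frac1T\le\frac{\varepsilon^2}{4dL},\tag{3}$$
because each of the three terms is at most $\varepsilon^2/(12dL)$.

(Estimation) By (2) and (3), if $e(x)>\varepsilon^2$ at some state $x$ within $L$ steps of $s_0$, then $\bar e(s_0)\ge\varepsilon^2/(4d)$.

For $e=(\hat f-f^*)^2$, the quantity $\bar e(s_0)$ is the excess squared loss of $\hat f$ on a trial. Apply Hoeffding's inequality to the $N$ approximating functions. With probability at least $1-\delta$, the empirical and expected losses of every member of $\mathcal R$ differ by at most $\sqrt{\ln(2N/\delta)/(2m)}+4\gamma$. The excess loss of $\hat f$ is at most twice this amount, which is less than $\varepsilon^2/(4d)$. No such $x$ therefore exists. $\square$

## 5 Greedy Exploration Framework

The combination lock shows that an agent in an irreversible domain cannot rely on random actions. It still needs no planner. Algorithm 1 adapts the optimistic Q-learning of Koenig and Simmons [6] by extending each update to a closed set of states.

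The agent keeps sets $Z_{i,a}$ for $0\le i\le d$ and $a\in A$. It uses the quantities
$$K_{i,a}=\mathrm{cl}(Z_{i,a}),\qquad Q(s,a)=|\{i:s\in K_{i,a}\}|,\qquad V(s)=\min_aQ(s,a).$$
The value $V(s)$ is an optimistic estimate of the distance to an informative state.

---

**Algorithm 1** GREEDY EXPLORATION SCHEMA

**Input**: Initial state $s$, height bound $d$

1. $Z_{i,a}\leftarrow\varnothing$ for all $i$ and $a$
2. **while** $V(s)\le d$ **do**
3. &emsp;Execute an action $a$ that minimizes $Q(s,a)$ and observe $s'$
4. &emsp;$v\leftarrow V(s')$
5. &emsp;**for** $i=0,\dots,\min(v,d)$ **do**
6. &emsp;&emsp;**if** $s\notin\mathrm{cl}(Z_{i,a})$ **then** insert $s$ into $Z_{i,a}$
7. &emsp;$s\leftarrow s'$
8. **return** the observed transitions

---

**Theorem 5.** *Let $\mathcal F$ be closed under composition, have height $d$, and contain every action. Algorithm 1 stops within $2|A|d(d+1)+1$ steps, using $O(|A|d)$ tests of the form $s\in\mathrm{cl}(Z)$ per step, each with $|Z|\le d$. When it stops, every action is determined at every state reachable from the current state.*

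*For $d,|A|\ge2$, there is such a space for which any agent that identifies every strongly connected domain with probability $2/3$ needs $\Omega(|A|d^2)$ expected steps in the worst case.*

*Proof.* A state inserted into $Z_{i,a}$, with $i\ge1$, belongs to $K_{i-1,a}$ at that moment. Thus $K_{0,a}\supseteq\dots\supseteq K_{d,a}$. Let $W_i=\{s:V(s)\ge i\}$. Then $W_0=S$ and $W_{i+1}=\bigcap_aK_{i,a}$. These sets are closed and only grow with time.

(Correctness) A state is inserted into $Z_{i,a}$ only if its successor under $a$ is in $W_i$. Hence $a(Z_{i,a})\subseteq W_i$. Lemma 2.2 gives $a(K_{i,a})\subseteq W_i$, and so $a(W_{i+1})\subseteq W_i$ for every action.

The chain $W_0\supseteq\dots\supseteq W_{d+1}$ has at most $d$ strict inclusions, so $W_i=W_{i+1}$ for some $i\le d$. No action leaves this set. At termination it contains the current state, which is in $W_{d+1}$. It is contained in $W_1$, where every action is determined.

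(Number of steps) Each insertion strictly enlarges a closed set. Each $Z_{i,a}$ therefore has at most $d$ elements, and there are at most $|A|d(d+1)$ insertions in all.

At step $t$, let $u_t$ be the value of the current state, $v_t$ the value read in line 4, and $n_t$ the number of insertions. If another step follows, then $v_t\le u_{t+1}\le d$. The current state is missing from $K_{i,a}$ for every $i\ge u_t$, so $n_t\ge v_t+1-u_t$. An insertion raises the value of any state by at most one, so $u_{t+1}\le v_t+n_t$. Together these give
$$1\le2n_t+u_t-u_{t+1}.$$
Initially all values are $0$ or $d+1$, so $u_1=0$ if any step is taken. Summing over the first $T-1$ of $T$ executed steps gives $T-1\le2|A|d(d+1)$.

(Lower bound) This part is the usual tabular argument. The space of all maps on $d$ states has height $d$. In the combination lock, changing one transition of a non-advancing action preserves strong connectivity. To distinguish the lock from each such variant, the agent must try every non-advancing action in every state with probability at least $1/3$. A try in state $i$ costs at least $i$ steps since the preceding non-advancing action, or since the start in state $1$. The expected total is at least $(|A|-1)d(d+1)/6$. $\square$

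## 6 Hypothesis Families Closed Under Composition

This section gives spaces with exponentially or infinitely many states to which the results apply. On $S=D^n$ with $|D|\ge2$, a *rewiring* is a map $f(s)_i=\pi_i(s_{\sigma(i)})$, where $\sigma$ is any map on the variable indices and each $\pi_i$ is any map on $D$. Rewirings include unconditional STRIPS effects, copying of variables, and the moves of Rubik's Cube.

**Lemma 6.1.** *The rewirings are closed under composition and have height at most $(n|D|)^2$. Membership in $\mathrm{cl}(Z)$ can be tested in polynomial time.*

*Proof.* In a composition, each output variable still depends on one input variable. Every disagreement set is a union of sets $\{s:s_j=x,\ s_k=y\}$, of which there are at most $(n|D|)^2$. This bounds the length of a chain of unions.

For each pair $(j,k)$, form the bipartite graph on two copies of $D$ with edges $(z_j,z_k)$ for $z\in Z$. Two maps satisfy $\pi(z_j)=\pi'(z_k)$ on $Z$ exactly when together they are constant on each component. Hence $s\in\mathrm{cl}(Z)$ exactly when $s_j$ and $s_k$ are connected in every such graph. $\square$

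Next, let $S$ be any finite group, not necessarily commutative. An *affine map* has the form $f(s)=\varphi(s)c$, where $\varphi$ is an endomorphism and $c\in S$.

**Lemma 6.2.** *The affine maps are closed under composition and have height at most $\log_2|S|+1$.*

*Proof.* Closure follows from $\psi(\varphi(s)c)c'=\psi(\varphi(s))\,\psi(c)c'$. If $\varphi(s)c=\psi(s)c'$, then the two maps agree at $t$ exactly when $\varphi(ts^{-1})=\psi(ts^{-1})$. Every nonempty agreement set is therefore a right coset of a subgroup, and so is every nonempty closed set. A strict inclusion between cosets at least doubles the size. $\square$

The same count gives height $O(\log|S|)$ in Corollary 4.1 when the hidden state is in $S$, the actions are bijective affine maps, and the outputs are homomorphisms into a common group.

These spaces need not permit the efficient experiment design required in [11]. On $\mathbb F_2^n$, the informative states can be exactly those of odd parity, and expressing them takes $2^{n-1}$ conjunctive goals. Nevertheless, closure is the affine hull, so Algorithm 1 runs in polynomial time and takes $O(|A|n^2)$ steps.

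Small height is also typical of primitive groups. Maróti [10] proved that a primitive permutation group of degree $N$ has order less than $N^{1+\lfloor\log_2N\rfloor}$, with two kinds of exceptions. These are four Mathieu groups and the groups between $A_m^r$ and $S_m\wr S_r$ in the product action on $k$-element subsets. Every other primitive group has height at most $b(b+1)$, so all the statements of Theorem 3 hold for it.

For an infinite example, let the actions be invertible affine maps on $\mathbb F^n$ over any field. The goals $p(s)\ne0$, for polynomials $p$ of degree at most $k$, form an invariant language. The polynomials in a triangular sequence are linearly independent, so the height is at most $\binom{n+k}k$. Theorem 1 then gives a random-walk counterpart of the escape-from-subvarieties lemma [3], which asserts that a short escaping sequence exists.

## 7 Conclusion

For hypothesis spaces closed under composition, height takes the place of the number of states in two classical exploration bounds. It gives the exact worst-case time for random actions to reach a goal in a reversible domain, and the optimal order of steps for exploring an arbitrary strongly connected domain. For finite transitive groups, it characterizes the possibility of autonomous learning in polynomially many steps.

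Two questions remain. Theorem 2 uses about $|A|d^3$ random steps to learn a complete model, while the path gives a lower bound of order $|A|d^2$, and we do not know the correct exponent. It is also open which condition should replace height in Theorem 3 for irreversible hypothesis spaces.

## References

[1] R. Aleliunas, R. Karp, R. Lipton, L. Lovász, and C. Rackoff. Random Walks, Universal Traversal Sequences, and the Complexity of Maze Problems. In *FOCS*, 1979.

[2] L. Boczkowski, Y. Peres, and P. Sousi. Sensitivity of Mixing Times in Eulerian Digraphs. arXiv:1603.05639, 2016.

[3] A. Eskin, S. Mozes, and H. Oh. On Uniform Exponential Growth for Linear Groups. *Inventiones Mathematicae*, 160:1–30, 2005.

[4] M. Kac. On the Notion of Recurrence in Discrete Stochastic Processes. *Bulletin of the AMS*, 53:1002–1010, 1947.

[5] V. Kaimanovich and A. Vershik. Random Walks on Discrete Groups: Boundary and Entropy. *Annals of Probability*, 11:457–490, 1983.

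[6] S. Koenig and R. Simmons. Complexity Analysis of Real-Time Reinforcement Learning. In *AAAI*, 1993.

[7] L. Li, M. Littman, and T. Walsh. Knows What It Knows: A Framework for Self-Aware Learning. In *ICML*, 2008.

[8] N. Littlestone. From On-Line to Batch Learning. In *COLT*, 1989.

[9] Y. Liu and E. Brunskill. When Simple Exploration is Sample Efficient: Identifying Sufficient Conditions for Random Exploration to Yield PAC RL Algorithms. arXiv:1805.09045, 2018.

[10] A. Maróti. On the Orders of Primitive Groups. *Journal of Algebra*, 258:631–640, 2002.

[11] N. Mehta, P. Tadepalli, and A. Fern. Autonomous Learning of Action Models for Planning. In *NIPS*, 2011.

[12] M. Petreczky and L. Bako. On the Notion of Persistence of Excitation for Linear Switched Systems. arXiv:1103.1349, 2011.

[13] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential Complexities and Uniform Martingale Laws of Large Numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

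[14] R. Rivest and R. Schapire. Inference of Finite Automata Using Homing Sequences. *Information and Computation*, 103:299–347, 1993.

[15] D. Russo and B. Van Roy. Eluder Dimension and the Sample Complexity of Optimistic Exploration. In *NIPS*, 2013.

[16] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[17] Z. Wen and B. Van Roy. Efficient Exploration and Value Function Generalization in Deterministic Systems. In *NIPS*, 2013.
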